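# When Scores Lose Geometry: Sharp Thresholds for Dimension Loss and Memorization under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Shen, Hsieh and He showed that, at noise level $\sigma$, concentration on the data manifold tolerates a score error of $o(\sigma^{-2})$, while recovery of the density calls for $o(1)$. They left open what happens when errors accumulate along the trajectory of a diffusion sampler. We determine how much geometry such a sampler retains, and find that **the polynomial separation between geometry and density disappears once geometry includes dimension**. On every smooth $n$-dimensional data manifold:

i) a score error $\varepsilon/\sigma$ lowers the Hausdorff dimension of the output by at most $\varepsilon^2$, and explicit examples attain this up to $O(\varepsilon\sqrt{\log\varepsilon})$ for $2\le\varepsilon\le\sqrt n$;

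ii) every $\varepsilon>0$ can lower the dimension, but no constant $\varepsilon$ can lower it to zero;

iii) **memorization** of a finite training set becomes possible exactly at the error $\sigma^{-1}\sqrt{\tfrac12\log\log(1/\sigma)}$, with an integral test deciding the boundary.

## 1 Introduction

*Diffusion models* generate samples by following an estimate $s(\cdot,\sigma)$ of the score $s^*(\cdot,\sigma)=\nabla\log p_\sigma$ as $\sigma$ decreases to zero (Song et al., 2021). Here $p_\sigma$ is the density of $\mu*\mathcal N(0,\sigma^2I)$, and the data law $\mu$ lives on a manifold $\mathcal M$. The error

$$E_\sigma:=\|s(\cdot,\sigma)-s^*(\cdot,\sigma)\|_{L^\infty}$$

typically grows as $\sigma\to0$, so it matters which features of $\mu$ survive a given growth rate.

Li et al. (2025) proposed a *rate separation*: the manifold enters the score at order $\sigma^{-2}$ and the density at order $1$. Their theorem on generative models assumes a bound on the score of the *generated* law, and they list an analysis along the sampling trajectory as their first open direction. They also point out that concentration on $\mathcal M$ recovers the geometry only in part. Indeed, a sampler that returns nothing but training points is concentrated on $\mathcal M$.

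We therefore ask how far concentration can be upgraded. For which errors must the output $\nu$ still be $n$-dimensional, or at least free of atoms? Our key finding is that **both thresholds lie at the exponent $-1$, which is also the threshold for the density**.

| Score error $E_\sigma$ | Worst-case output $\nu$ |
|---|---|
| $\int_0^1E_\sigma^2\,\sigma\,d\sigma<\infty$ | equivalent to $\mu$ (known) |
| $o(\sigma^{-1})$ | dimension $n$ |
| $\varepsilon\sigma^{-1}$ | dimension about $n-\varepsilon^2$, always in $(0,n)$ |
| $a\sigma^{-1}\sqrt{\log\log(1/\sigma)}$, $a\le1/\sqrt2$ | no atoms |
| $a\sigma^{-1}\sqrt{\log\log(1/\sigma)}$, $a>1/\sqrt2$ | almost all mass on the training set |

We establish this picture through three results.

- Theorem 4.1 gives lower and upper bounds on the worst-case dimension. They match to leading order in high dimension and do not involve the ambient dimension.
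- Theorem 5.1 gives a necessary and sufficient integral test for memorization.
- Corollary 5.2 concludes that no power law $E_\sigma=\sigma^\beta$ at small noise protects the dimension without also protecting the density.

These results are consistent with the theorems of Li et al. They show that, for diffusion samplers, concentration at error $o(\sigma^{-2})$ cannot be strengthened to any positive lower bound on the dimension.

### 1.1 Related Work

**Recovery of the distribution.** Girsanov's theorem controls the output when the squared error is integrable along the trajectory (Pidstrigach, 2022; Chen et al., 2023). Giapitzakis et al. (2026) study error accumulation beyond such path-space arguments. Our regime starts where the Girsanov integral diverges and $\nu$ can be singular to $\mu$.

**Recovery of the support.** The closest trajectory-level result is due to Alieva et al. (2026), who show that the sampler approaches $\mathcal M$ even under a large relative score error. Shen et al. (2026) prove coverage of $\mathcal M$ at a positive resolution for a structured class of learned scores. Liao (2026) considers singular score errors for reverse diffusions of an empirical measure. We start from the population score and ask how small a subset of $\mathcal M$ can carry the output.

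**Dimension and memorization.** Denoisers reveal the dimension of the data (Wu and Verdú, 2011; Stanczuk et al., 2024; Yeats et al., 2025), and memorization has been described as a loss of dimension (Achilli et al., 2024; Ross et al., 2024). To our knowledge, the worst-case dimension of the output under a given score error has not been determined before.

**Classical tools.** Steering at full strength toward a target is the optimal bounded control of Beneš (1974) and Ikeda and Watanabe (1977). Our integral test is modeled on Kolmogorov's test for Brownian motion (Itô and McKean, 1965). Our dimension counts use Riesz products (Peyrière, 1975) and digit frequencies (Eggleston, 1949).

## 2 Preliminaries and Notation

We work throughout under the regularity conditions that Li et al. use for non-gradient scores.

**Assumption 2.1 (Manifold).** $\mathcal M\subset\mathbb R^d$ is a compact $C^4$ submanifold without boundary, of dimension $1\le n<d$.

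**Assumption 2.2 (Density).** $\mu$ is a probability measure on $\mathcal M$ with a strictly positive $C^2$ density in local coordinates.

### 2.1 Reverse Diffusion with an Inexact Score

We use logarithmic time $u\ge0$, with $\sigma=\sigma_u:=e^{-u/2}$. The variance-exploding sampler is

$$dX_u=\sigma^2s(X_u,\sigma)\,du+\sigma\,dW_u,\qquad X_0\sim p_1. \tag{1}$$

Its *noise-prediction error* is

$$\mathsf e(x,u):=\sigma\big(s(x,\sigma)-s^*(x,\sigma)\big).$$

An *envelope* is a positive continuous function $\varepsilon(u)=O(1+u)$. The error is *admissible* if it is Borel and $|\mathsf e(x,u)|\le\varepsilon(u)$ everywhere, so that $E_\sigma\le\varepsilon(u)/\sigma$.

For an admissible error, (1) has a unique weak solution, whose path law we denote by $\mathbb Q$. The limit $X_\infty$ exists and lies in $\mathcal M$ (Lemma A.1). Its law $\nu$ is the *output*. We write $\mathbb P$ for the path law when $\mathsf e=0$, in which case $\nu=\mu$.

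### 2.2 Dimension of a Distribution

With $\dim_H$ denoting Hausdorff dimension, set

$$\dim\nu:=\inf\{\dim_HA:\ \nu(A)>0\}.$$

Thus $\dim\mu=n$, and a law with an atom has dimension zero. For a constant envelope $\varepsilon$, define the *worst-case dimension*

$$D(\varepsilon):=\inf\{\dim\nu:\ |\mathsf e|\le\varepsilon\}.$$

## 3 Central Insight: Along the Manifold, Errors Compete with the Noise

This section gives the intuition. The proofs are in the appendices.

In the normal directions, an error competes with a restoring force of order $\sigma^{-2}$. In the tangential directions there is no such force, and only the injected noise keeps samples apart. Fix $a\in\mathcal M$, and let $Y_u$ be the tangential displacement of $X_u$ from $a$, measured in units of $\sigma_u$. Near $a$,

$$dY_u\approx\big(\tfrac12Y_u+\mathsf e\big)\,du+dB_u\qquad\text{in }\mathbb R^n. \tag{2}$$

So the noise-prediction error acts as a bounded control on an unstable system, with the same strength at every scale.

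Each dimension of the output gains entropy $\frac12$ per unit of $u$, while a control of size $\varepsilon$ removes at most $\frac12\varepsilon^2$. This suggests a loss of $\varepsilon^2$ dimensions.

A control can also pull $Y$ toward the origin, creating a well of radius $2\varepsilon$. The noise escapes from this well at a rate of order

$$\lambda(\varepsilon):=\varepsilon^{2n-1}e^{-2\varepsilon^2}.$$

This suggests that $a$ can become an atom exactly when the escape rate is integrable in time.

## 4 Dimension Loss at Score Error $\varepsilon/\sigma$

The scale $E_\sigma=\varepsilon/\sigma$ corresponds to a noise-prediction network with uniform error $\varepsilon$. See Appendix B.3 for the proof of the following theorem.

**Theorem 4.1.** There are absolute constants $c,C>0$, and constants $c_n,\varepsilon_n>0$ depending only on $n$, such that the following hold.

1. **Guaranteed dimension.** For every envelope and every admissible error, $\dim\nu\ge n-\limsup_{u\to\infty}\varepsilon(u)^2$. In particular,
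$$D(\varepsilon)\ge n-\varepsilon^2 .$$
Moreover, $D(\varepsilon)\ge c_n\lambda(\varepsilon)$ for $\varepsilon\ge\varepsilon_n$.

2. **Every error level loses dimension.** $D(\varepsilon)\le n-c\min\{\varepsilon^2,1\}$.

3. **Collapse of $m$ dimensions.** If $m\in\{1,\dots,n\}$, $\delta\ge0$ and $\varepsilon\ge\sqrt m+\delta$, then
$$D(\varepsilon)\le n-m+Cm^2e^{-\delta^2/7}.$$

In items 2 and 3, for any $\eta,\sigma_0>0$, the error can be chosen smooth and zero for $\sigma\ge\sigma_0$, and such that a set obeying the stated dimension bound has $\nu$-mass at least $1-\eta$.

For $2\le\varepsilon\le\sqrt n$, apply item 3 with $\delta=\sqrt{28\log\varepsilon}$ and $m=\lfloor(\varepsilon-\delta)^2\rfloor$. This gives

$$\boxed{\,n-\varepsilon^2\ \le\ D(\varepsilon)\ \le\ n-\varepsilon^2+C'\varepsilon\sqrt{\log\varepsilon}\,}$$

with $C'$ absolute. (If $\varepsilon-\delta<1$, the upper bound already follows from $D\le n$.) For fixed $n$ and $\varepsilon\to\infty$, taking $m=n$ gives $D(\varepsilon)=e^{-\Theta(\varepsilon^2)}$. Since $D$ is nonincreasing, $0<D(\varepsilon)<n$ for every $\varepsilon>0$.

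## 5 Memorization: An Integral Test

By Theorem 4.1, a bounded noise-prediction error cannot create an atom. We now find the growth rate that can.

Call an envelope *regular* if it is $C^1$ and nondecreasing, with $\varepsilon(u)\to\infty$ and $\varepsilon(u)^5\varepsilon'(u)\to0$. A set $\mathcal D\subset\mathcal M$ is *$\varrho$-dense* if every point of $\mathcal M$ lies within distance $\varrho$ of it. An i.i.d. training set is $\varrho$-dense with probability tending to one as its size grows.

**Theorem 5.1.** Let $\varepsilon(\cdot)$ be a regular envelope, and put

$$I:=\int_0^\infty\varepsilon(u)^{2n-1}e^{-2\varepsilon(u)^2}\,du .$$

1. **No memorization.** If $I=\infty$, then $\nu$ has no atoms, for every admissible error.

2. **Memorization.** If $I<\infty$, then for all $\eta,\sigma_0>0$ there is $\varrho>0$ with the following property. For every finite $\varrho$-dense set $\mathcal D\subset\mathcal M$, some smooth admissible error that vanishes for $\sigma\ge\sigma_0$ gives $\nu(\mathcal D)\ge1-\eta$.

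The proof is in Appendix B.4. For example, if $2\varepsilon(u)^2=\log u+a\log\log u$ for large $u$, then memorization is possible if and only if $a>n+\frac12$. The leading term of the threshold is thus universal, and the second term records the intrinsic dimension.

**Remark.** With $\psi=2\varepsilon$, the integrand is a multiple of $\psi^{2n-1}e^{-\psi^2/2}$. Kolmogorov's test for $n$-dimensional Brownian motion has the integrand $\psi^ne^{-\psi^2/2}$. The two agree only when $n=1$.

**Corollary 5.2 (No polynomial separation).** Consider all scores with $E_\sigma\le\sigma^\beta$ for $\sigma<\sigma_0\le1$ and $E_\sigma=0$ otherwise. Let $\eta>0$.

1. If $\beta>-1$, every output satisfies $\mathrm{KL}(\mu\|\nu)\le\sigma_0^{2\beta+2}/(2\beta+2)$.
2. If $\beta=-1$, some output puts mass $1-\eta$ on a set of dimension at most $n-c$.
3. If $\beta<-1$, some output puts mass $1-\eta$ on a finite set.

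Item 1 is the standard Girsanov bound. Item 2 is Theorem 4.1 with $\varepsilon=1$. Item 3 is Theorem 5.1 with $\varepsilon(u)=\sqrt{\log u}$ for large $u$.

## 6 Conclusion

A diffusion sampler reaches the manifold under very large score errors, but it keeps the dimension of the manifold only under errors $o(\sigma^{-1})$. At the critical scale, the squared noise-prediction error is, to leading order, the number of dimensions that can be lost. An additional iterated logarithm permits memorization.

**Limitations and future work.** a) We treat the reverse SDE in continuous time, run to zero noise. We do not cover discretization or the probability-flow ODE. b) The errors are worst-case, and we do not claim that training produces them. c) We determine only the order of $n-D(\varepsilon)$ for small $\varepsilon$, and only the order of $\log D(\varepsilon)$ for large $\varepsilon$. d) The memorization threshold is asymptotic: it exceeds $\sqrt n/\sigma$ only at extremely small noise.

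## References

- B. Achilli et al. Losing dimensions: Geometric memorization in generative diffusion. Preprint, 2024.
- A. Alieva, G. Iyer, A. Novikov, L. Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738, 2026.
- V. E. Beneš. Girsanov functionals and optimal bang-bang laws for final value stochastic control. *Stochastic Process. Appl.*, 1974.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.
- H. G. Eggleston. The fractional dimension of a set defined by decimal properties. *Quart. J. Math.*, 1949.
- G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.
- U. G. Haussmann, E. Pardoux. Time reversal of diffusions. *Ann. Probab.*, 1986.
- N. Ikeda, S. Watanabe. A comparison theorem for solutions of stochastic differential equations and its applications. *Osaka J. Math.*, 1977.
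- K. Itô, H. P. McKean. *Diffusion Processes and Their Sample Paths*. Springer, 1965.
- G. Leobacher, A. Steinicke. Existence, uniqueness and regularity of the projection onto differentiable manifolds. *Ann. Global Anal. Geom.*, 2021.
- X. Li, Z. Shen, Y.-P. Hsieh, N. He. When scores learn geometry: Rate separations under the manifold hypothesis. arXiv:2509.24912, 2025.
- Z. Liao. Terminal localization of empirical reverse diffusions under singular score errors. arXiv:2610.40374, 2026.
- J. Peyrière. Étude de quelques propriétés des produits de Riesz. *Ann. Inst. Fourier*, 1975.
- J. Pidstrigach. Score-based generative models detect manifolds. *NeurIPS*, 2022.
- B. L. Ross et al. A geometric framework for understanding memorization in generative models. Preprint, 2024.
- Z. Shen, Y.-P. Hsieh, N. He. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792, 2026.
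- Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- J. Stanczuk, G. Batzolis, T. Deveney, C.-B. Schönlieb. Diffusion models encode the intrinsic dimension of data manifolds. *ICML*, 2024.
- Y. Wu, S. Verdú. MMSE dimension. *IEEE Trans. Inform. Theory*, 2011.
- E. Yeats et al. A connection between score matching and local intrinsic dimension. arXiv:2510.12975, 2025.

## A Additional Notation and Preliminaries

Constants in $O(\cdot)$ may depend on $\mathcal M$, $\mu$ and the envelope, but not on the admissible error. The filtration is $(\mathcal F_u)$. We repeatedly use Lévy's zero–one law: $\mathbb Q(A\mid\mathcal F_u)\to\mathbf 1_A$ almost surely.

### A.1 The Projected Process

Let $\Pi_z$ be the orthogonal projector onto $T_z\mathcal M$. For $z,a\in\mathcal M$,

$$\|\Pi_z-\Pi_a\|=O(|z-a|),\qquad |(I-\Pi_z)(z-a)|=O(|z-a|^2).$$

On a sufficiently thin tube $T$ around $\mathcal M$, the nearest-point projection $P$ is $C^3$ with bounded derivatives (Leobacher and Steinicke, 2021), and

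$$DP(x)\,(x-P(x))=0,\qquad DP(x)=\Pi_{P(x)}+O(\operatorname{dist}(x,\mathcal M)).$$

We use one estimate from Li et al. (2025, Appendix B.5). Under Assumptions 2.1 and 2.2,

$$\sup_{x\in T}\big|s^*(x,\sigma)+\sigma^{-2}(x-P(x))\big|=O(1)\qquad\text{as }\sigma\to0.$$

Hence $DP\,s^*=O(1)$ on $T$. By Itô's formula, while $X_u\in T$, the projection $Z_u:=P(X_u)$ satisfies

$$dZ_u=\sigma\,DP(X_u)\,(\mathsf e\,du+dW_u)+\sigma^2g_u\,du,\qquad g_u=O(1). \tag{3}$$

### A.2 Change of Measure

Under $\mathbb P$, the process $X_u-X_\infty$ is a Brownian motion evaluated at time $\sigma_u^2$, independent of $X_\infty\sim\mu$ (Haussmann and Pardoux, 1986). Let $L_u$ be the density of $\mathbb Q$ with respect to $\mathbb P$ on $\mathcal F_u$. Girsanov's theorem gives

$$\log L_u=\int_0^u\mathsf e\cdot dW+\frac12\int_0^u|\mathsf e|^2\,dv,\qquad \mathbb E_{\mathbb P}L_u^2\le\exp\int_0^u\varepsilon(v)^2\,dv, \tag{4}$$

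where $W$ is the $\mathbb Q$-Brownian motion in (1).

**Lemma A.1 (Localization).** Almost surely $X_\infty$ exists and lies in $\mathcal M$. The events

$$G_U:=\{|X_u-X_\infty|\le\sigma_uu^3\text{ for all }u\ge U\}$$

satisfy $\mathbb Q(G_U)\to1$ as $U\to\infty$, uniformly over admissible errors.

*Proof.* Let $A_j\in\mathcal F_{j+1}$ be the event that $\operatorname{dist}(X_j,\mathcal M)$ or $\sup_{j\le u\le j+1}|X_u-X_j|$ exceeds $\sigma_jj^2$. Brownian tails give $\mathbb P(A_j)=O(e^{-c'j^4})$ for some $c'>0$. By Cauchy–Schwarz and (4),

$$\mathbb Q(A_j)\le\exp\big(-c'j^4/2+O(j^3)\big),$$

which is summable. Outside $\bigcup_{j\ge\lfloor U\rfloor}A_j$, the path converges to a point of $\mathcal M$, and $|X_u-X_\infty|=O(\sigma_uu^2)$ for $u\ge U$. ∎

Define

$$\theta_U:=\inf\{u\ge U:\operatorname{dist}(X_u,\mathcal M)>\sigma_uu^3\}.$$

On $G_U$ we have $\theta_U=\infty$. For large $U$, equation (3) holds on $[U,\theta_U)$.

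**Lemma A.2 (Smoothing).** Given $\eta>0$ and an admissible error that vanishes before an integer time $U$, there is a smooth admissible error that vanishes before $U$ and whose output differs by at most $\eta$ in total variation.

*Proof.* On each slab $\mathbb R^d\times(j,j+1)$, approximate $\mathsf e$ by a smooth, compactly supported admissible field, in $L^2$ of the occupation measure of $\mathbb Q$. This gives a field $\mathsf e'$ with $\mathbb E_{\mathbb Q}\int_0^\infty|\mathsf e-\mathsf e'|^2du\le4\eta^2$. Girsanov's theorem and Pinsker's inequality finish the proof. ∎

It therefore suffices to construct Borel errors.

### A.3 Radial Functions

Write primes for derivatives in $r$, and set

$$\mathcal Af:=\tfrac12f''+\Big(\frac{n-1}{2r}+\frac r2-\varepsilon\Big)f'.$$

**Lemma A.3.** Fix $a\in\mathcal M$. Let $R_u:=|Z_u-a|/\sigma_u$, and let $\omega_u$ be the unit vector along $Z_u-a$. Suppose $y\mapsto f(|y|,u)$ is $C^2$ in $y\in\mathbb R^d$ and $C^1$ in $u$. Consider times $u\in[U,\theta_U)$ at which $R_u\le4u^3$ and the gradient and Hessian at $|y|=R_u$ are $O(e^{u/20})$. At these times the drift of $f(R_u,u)$ is

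$$\partial_uf+\mathcal Af+\big(\varepsilon+\langle\omega_u,\mathsf e\rangle\big)f'+O(e^{-u/4}),$$

uniformly in $a$. For an admissible error, $\varepsilon+\langle\omega_u,\mathsf e\rangle\ge0$.

*Proof.* By (3), $Y=(Z-a)/\sigma$ satisfies

$$dY=(Y/2+DP\,\mathsf e+\sigma g)\,du+DP\,dW.$$

Here $DP=\Pi_Z+O(\sigma u^3)$ and $\Pi_Z\omega=\omega+O(\sigma u^3)$. The gradient of $f(|y|,u)$ is $f'\omega$, and its Hessian is $f''\omega\omega^\top+(f'/r)(I-\omega\omega^\top)$. Since $\Pi_Z$ has rank $n$, Itô's formula gives the claim with remainder $O(\sigma u^4e^{u/20})$. ∎

## B Proofs of Main Theorems

We first develop two tools. One transfers examples from flat space to $\mathcal M$. The other is an explicit function that measures the escape from the well in (2).

### B.1 A General Framework for the Examples

Let $\varepsilon$ be constant. Let $b(z,u)\in\mathbb R^n$ be a Borel field with $|b|\le\varepsilon$ that is Lipschitz in $z\in\mathbb R^n$, uniformly on bounded time intervals. A *$\zeta$-flat sampler* is a process on some interval $[U,\infty)$ with

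$$dz_u=\sigma\big(b(z_u,u)+\alpha_u\big)\,du+\sigma\,(dB_u+\Gamma_u\,dW_u).$$

Here $B$ is a fixed $n$-dimensional orthogonal projection of $W$. The perturbations $\alpha,\Gamma$ are progressively measurable, with $|\alpha_u|\le\zeta$ and $\|\Gamma_u\|_{\mathrm{HS}}\le\zeta$.

**Lemma B.1.** Let $K\ge2$ be an integer, $F:\mathbb R^n\to[-1,1]$ a Borel function, and $\kappa<\kappa'$. Put

$$A:=\Big\{z:\ \sum_{j=0}^{J-1}F(K^jz)\ge\kappa J\text{ for infinitely many }J\Big\}.$$

Suppose that, for some $\zeta>0$, every $\zeta$-flat sampler satisfies

$$\liminf_{j\to\infty}\mathbb E\big[F(K^jz_\infty)\mid\mathcal F_v\big]\ge\kappa'\qquad\text{for all }v\ge U. \tag{5}$$

Then for every $\eta>0$ and all large $U$, there are an admissible error vanishing before $U$ and a set $A'\subset\mathcal M$ with $\dim_HA'\le\dim_HA$ and $\nu(A')\ge1-\eta$.

*Proof.* Since $F\le1$, condition (5) and the reverse Fatou lemma show that the conditional probability of $\{z_\infty\in A\}$ given $\mathcal F_v$ is at least $(\kappa'-\kappa)/(1-\kappa)>0$ for every $v$. By Lévy's law, $z_\infty\in A$ almost surely.

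By Vitali's covering theorem, choose finitely many disjoint open balls $O_i$, with centers $a_i\in\mathcal M$ and radii at most $r$, whose union has $\mu$-measure greater than $1-\eta/2$. Identify $T_{a_i}\mathcal M$ with $\mathbb R^n$, and set $\xi_i(x):=\Pi_{a_i}(P(x)-a_i)$. For small $r$, the map $\xi_i$ is bi-Lipschitz on $\mathcal M\cap O_i$, and $D\xi_i=\Pi_{a_i}+O(r)$ on $O_i$.

Define $\mathsf e(x,u):=b(\xi_i(x),u)$ for $x\in O_i$ and $u\ge U$, and $\mathsf e:=0$ elsewhere. Take $r$ small and then $U$ large. By (3), $\xi_i(X_u)$ is a $\zeta$-flat sampler until $X$ leaves $O_i$. Continue it afterwards with $\alpha=\Gamma=0$. The resulting process ends in $A$ almost surely.

Finally, $X_U\sim p_{\sigma_U}$, and these laws converge weakly to $\mu$. So by Lemma A.1, for large $U$, the path after time $U$ and its limit lie in a single ball $O_i$ with probability at least $1-\eta$. Take $A':=\bigcup_i(\mathcal M\cap O_i\cap\xi_i^{-1}(A))$. ∎

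Both examples repeat one pattern at every scale. Fix $t_0\ge1$. For each $j$, put $\bar z:=K^jz$ and $t:=K^{2j}\sigma_u^2$, so that

$$d\bar z=\sqrt t\,(b+\alpha)\,du+\sqrt t\,(dB+\Gamma\,dW),\qquad dt=-t\,du. \tag{6}$$

*Phase $j$* is the interval on which $t\in(t_0K^{-2},t_0]$. The phases partition time, and each has length $2\log K$.

### B.2 A Barrier Function

Let $w(r):=2\varepsilon r-r^2/2$ and $\lambda=\lambda(\varepsilon)$. Define $V(r)=V(r,\varepsilon)$ by $V(0)=0$ and

$$V'(r)=2\lambda\int_0^r(y/r)^{n-1}e^{w(r)-w(y)}\,dy. \tag{7}$$

Then $V$ is strictly increasing, and differentiation gives $\mathcal AV=\lambda$.

**Lemma B.2.** For $\varepsilon\ge\varepsilon_n$ and $0\le r\le2\varepsilon+3$, the following hold with constants depending only on $n$.

1. $V+V'\le C$, $V(2\varepsilon-1)\ge c$, and $V(1)\le Ce^{-\varepsilon^2/2}$.
2. $V\le C\varepsilon V'$.
3. $|\partial_\varepsilon V|\le C\varepsilon V$, and $\partial_\varepsilon V\le0$ when $r\le2\varepsilon-1$.
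4. The map $y\mapsto V(|y|)$ is $C^2$. On this range, its gradient and Hessian are bounded by a polynomial in $\varepsilon$.

*Proof.* We may assume $\varepsilon\ge\max\{n,3\}$. Rewrite (7) in two ways:

$$V'(r)=2\lambda r\int_0^1\vartheta^{n-1}e^{w(r)-w(\vartheta r)}d\vartheta=2e^{-(r-2\varepsilon)^2/2}\Big(\frac\varepsilon r\Big)^{n-1}\varepsilon^n\int_0^ry^{n-1}e^{-w(y)}dy .$$

The first form shows that $V'$ increases on $[0,\varepsilon]$, because

$$\partial_r\big[w(r)-w(\vartheta r)\big]=(1-\vartheta)\big(2\varepsilon-(1+\vartheta)r\big)\ge0$$

there. On $[0,3\varepsilon]$ we have $\varepsilon y/2\le w(y)\le2\varepsilon y$. So the second form gives $V'(r)\asymp e^{-(r-2\varepsilon)^2/2}$ on $[\varepsilon,2\varepsilon+3]$. These two facts imply item 1. They also give $V'(y)\le CV'(r)$ for $y\le r$, and hence item 2.

The logarithmic derivative in $\varepsilon$ of $\lambda e^{w(r)-w(y)}$ is $(2n-1)/\varepsilon-4\varepsilon+2(r-y)$. This proves item 3.

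By the first form, $V'/r$ is continuous, tends to $2\lambda/n$ at zero, and is at most $2\varepsilon^{2n-1}$. The equation $\mathcal AV=\lambda$ then bounds $V''$ and shows that it has the same limit at zero. This proves item 4. ∎

### B.3 Proofs for Section 4

We use the mass distribution principle: a measure that gives mass $O(r^\gamma)$ to every small ball of radius $r$ vanishes on all sets of dimension less than $\gamma$.

**Proof of item 1, first bound.** Let $\bar\varepsilon:=\limsup\varepsilon(u)$, which we may assume finite, and let $\gamma>0$. The martingale in (4) has quadratic variation $O(u)$, so it is $o(u)$ almost surely. Hence the events

$$H_U:=G_U\cap\{L_u\le\sigma_u^{-\bar\varepsilon^2-\gamma}\text{ for all }u\ge U\}$$

have probability tending to one. For $u\ge U$ and $r=\sigma_uu^3$,

$$\mathbb Q\big(H_U,\ |X_\infty-x|\le r\big)\le\sigma_u^{-\bar\varepsilon^2-\gamma}\,\mathbb P\big(|X_u-x|\le2r\big)=O\big(r^{\,n-\bar\varepsilon^2-2\gamma}\big).$$

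The last step holds because $\mu$, and therefore $p_\sigma$, gives mass $O(r^n)$ to every ball of radius $2r$. Apply the mass distribution principle, and let $U\to\infty$ and $\gamma\to0$. ∎

**Proof of item 1, second bound.** Let $r_*:=2\varepsilon+2$ and $h:=(2V'(r_*)+V(r_*))^{-1}$. By Lemma B.2, $h$ is bounded below in terms of $n$. Define

$$f(r):=1-hV(r)\quad(r\le r_*),\qquad f(r):=\frac{2f(r_*)}{r-2\varepsilon}\quad(r>r_*).$$

This function is positive and decreasing. The choice of $h$ makes it $C^1$, and it is piecewise $C^2$, which suffices for Itô's formula. Below $r_*$ we have $\mathcal Af=-h\lambda$. Above $r_*$,

$$\mathcal Af\le\big((r-2\varepsilon)^{-2}-\tfrac12\big)f\le-\tfrac14f.$$

Thus $\mathcal Af\le-\gamma f$ everywhere, with $\gamma=c_n\lambda\le1/8$.

Fix $a\in\mathcal M$, and stop the process at $\theta_U$ or when $R_u$ exceeds $4u^3$. Since $f'\le0$, Lemma A.3 shows that $e^{\gamma u}f(R_u)$ has drift at most $O(e^{-u/8})$. Its expectation is therefore bounded by a constant depending on $U$ but not on $a$.

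On $G_U\cap\{|X_\infty-a|\le\sigma_v\}$, we have $R_u\le3u^3$ for all $u\in[U,v]$. So the process is not stopped before $v$, and $1/f(R_v)=O(v^3)$. By Markov's inequality this event has probability $O(v^3e^{-\gamma v})=O(\sigma_v^{\gamma})$. The mass distribution principle and $U\to\infty$ give $\dim\nu\ge\gamma$. ∎

**Proof of item 2.** We may assume $\varepsilon\le1/20$. Choose absolute constants $t_0\ge2$ and $K\ge3$, with $K$ an integer, such that

$$\Big(\int_0^{t_0/K^2}+\int_{t_0}^\infty\Big)e^{-t/2}t^{-1/2}\,dt\le\frac1{100}.$$

In phase $j$, let the first coordinate of $b$ be $b^1:=-\varepsilon\sin(K^jz^1)$, and let the others vanish. Take $F(z):=\cos z^1$.

*Verification of (5).* Condition on $\mathcal F_v$, take $j$ large, and write $y:=K^jz^1$. Apply Itô's formula to $e^{-t/2}\cos y$ on $[v,\infty)$, using (6). The initial value tends to zero as $j\to\infty$, so

$$\mathbb E\cos y_\infty=o(1)+O(\zeta)-\int_0^{K^{2j}\sigma_v^2}e^{-t/2}t^{-1/2}\,\mathbb E[b^1\sin y]\,dt.$$

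The phases other than $j$ contribute at least $-\varepsilon/100$. In phase $j$ we have $-b^1\sin y=\varepsilon\sin^2y\ge0$.

Let $t\in[\frac12,1]$. The increment of $y$ between the values $t+1$ and $t$ is a standard Gaussian independent of the past, plus a remainder of mean absolute value at most $2\varepsilon+3\zeta$. For small $\zeta$ this gives

$$\mathbb E\cos2y\le e^{-2}+4\varepsilon+6\zeta\le\tfrac12,$$

and hence $\mathbb E\sin^2y\ge\frac14$. So phase $j$ contributes at least $\varepsilon e^{-1/2}/8>0.075\,\varepsilon$. For small enough $\zeta$, condition (5) holds with $\kappa'=0.06\,\varepsilon$. Set $\kappa:=0.05\,\varepsilon$.

*Dimension of $A$.* Put $S_J(y):=\sum_{j<J}\cos(K^jy)$. The Riesz product $\prod_{j<J}(1+\frac\kappa2\cos K^jy)$ has mean one over a period. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, the product is at least $\exp(\kappa S_J/2-\kappa^2J/4)$.

The sum $S_J$ varies by at most one on an interval of length $K^{-J}$. Hence, within a period, $\{S_J\ge\kappa J\}$ meets only $O(K^Je^{-\kappa^2J/4})$ intervals of the grid of that length. Each point of $A$ has its first coordinate in such an interval for infinitely many $J$. Therefore

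$$\dim_HA\le n-\frac{\kappa^2}{4\log K}.$$

Lemmas B.1 and A.2 complete the proof. ∎

**Proof of item 3.** We may assume that $\varepsilon=\sqrt m+\delta$. We may also assume $\delta\ge4$, since otherwise the bound is trivial for large $C$. Put

$$p:=e^{-\delta^2/6},\qquad K:=\lceil e^{1/p}\rceil,\qquad t_0:=m.$$

Let $y\in\mathbb R^m$ denote the first $m$ coordinates of $\bar z$. In phase $j$, define

$$\Theta_t(y):=\sum_{k\in\mathbb Z^m}e^{-|y-k|^2/(2t)},\qquad b^\circ:=\sqrt t\,\nabla\log\Theta_t(y).$$

Let $b$ be the projection of $b^\circ$ onto the ball of radius $\varepsilon$, with the remaining $n-m$ coordinates equal to zero. We condition on the past at the start of phase $j$, where $y=y_0$.

*Step 1: the unclipped process.* With drift $b^\circ$ and no perturbation, $y$ is a Doob transform of Brownian motion. Equivalently, it draws $k\in\mathbb Z^m$ with probability proportional to $e^{-|y_0-k|^2/(2t_0)}$, and follows a Brownian bridge that reaches $k$ at $t=0$. Thus $Y_t:=(y-k)/\sqrt t$ satisfies

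$$Y_t\overset{d}=\sqrt{t/t_0}\,Y_{t_0}+\sqrt{1-t/t_0}\,G,\qquad b^\circ=-\mathbb E[Y_t\mid y],$$

where $G$ is an independent standard Gaussian.

Poisson summation gives

$$\frac{\max\Theta_m}{\min\Theta_m}\le\Big(\frac{1+3e^{-2\pi^2m}}{1-3e^{-2\pi^2m}}\Big)^m\le2.$$

Completing the square, we obtain $\mathbb Ee^{\langle q,Y_{t_0}\rangle}\le2e^{|q|^2/2}$ for all $q\in\mathbb R^m$. The same bound then holds for $Y_t$, and for $b^\circ$ by Jensen's inequality.

Let $\Xi$ be either $Y_t$ or $b^\circ$. Averaging over $q\sim\mathcal N(0,\gamma I)$ gives $\mathbb Ee^{\gamma|\Xi|^2/2}\le2(1-\gamma)^{-m/2}$. Markov's inequality with $1-\gamma=m/(\sqrt m+x)^2$ yields

$$\Pr\big(|\Xi|\ge\sqrt m+x\big)\le2e^{-x^2/2}\qquad(x\ge0). \tag{8}$$

In particular, at the end of the phase, $\operatorname{dist}(y,\mathbb Z^m)\le\varepsilon\sqrt m/K$ except with probability $2p^3\le p$.

*Step 2: clipping.* By (8), $\mathbb E(|b^\circ|-\varepsilon)_+^2\le4p^3$. The phase has length $2\log K\le4/p$. So the relative entropy of the unclipped path law with respect to the clipped one is at most $8p^2$. By Pinsker's inequality, clipping changes probabilities by at most $2p$.

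*Step 3: the perturbation.* During the phase, $b$ is Lipschitz in $\bar z$ with a constant independent of $j$. Drive the perturbed and unperturbed equations (6) by the same Brownian motion. By Grönwall's inequality, their endpoints differ by $O(\zeta)$ in $L^2$, uniformly in $j$ and $y_0$. For small $\zeta$, they differ by at most $1/K$ except with probability $p$.

*Step 4: later phases.* After phase $j$, the drift moves $y$ by at most $2(\varepsilon+1)\sqrt m/K$. The martingale part has second moment at most $2m^2/K^2$, so it exceeds $2m/(K\sqrt p)$ with probability at most $p$.

Combining the four steps, with probability at least $1-5p$,

$$\operatorname{dist}(y_\infty,\mathbb Z^m)<\ell/K,\qquad\ell:=\lceil10\,m\varepsilon/\sqrt p\,\rceil.$$

Let $F(z)$ be the indicator that each of $z^1,\dots,z^m$ lies in $\mathbb Z+[-\ell/K,\ell/K)$. Then (5) holds with $\kappa'=1-5p$. Set $\kappa:=1-6p$.

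*Step 5: dimension of $A$.* The condition $F(K^jz)=1$ restricts the $(j+1)$-th base-$K$ digit of each of $m$ coordinates to at most $2\ell$ values. Within a unit cube, the set $\{\sum_{j<J}F(K^jz)\ge\kappa J\}$ is therefore covered by at most

$$2^J(2\ell)^{mJ}K^{(n-m\kappa)J}$$

cubes of side $K^{-J}$. Since $\log K\ge1/p$ and $\log(2\ell)\le Cm\delta^2$,

$$\dim_HA\le n-m+6mp+p\big(\log2+m\log(2\ell)\big)\le n-m+Cm^2e^{-\delta^2/7}.$$

Lemmas B.1 and A.2 complete the proof. ∎

### B.4 Proofs for Section 5

Write $\varepsilon=\varepsilon(u)$ and $\lambda=\lambda(\varepsilon(u))$, and take $U$ large. Regularity implies $\varepsilon^2=o(u)$. Hence every polynomial in $\varepsilon$ and $1/\lambda$ is $e^{o(u)}$. Lemma A.3 therefore applies to the functions below, and its remainder is $o(\lambda)$.

**Proof of Theorem 5.1, item 1.** Fix $a\in\mathcal M$, and let $A:=\{X_\infty=a,\ \theta_U=\infty\}$. By Lemma A.1, it suffices to prove $\mathbb Q(A)=0$ for all large $U$. For $v\ge U$, let

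$$\tau_v:=\inf\{u\in[v,\theta_U):R_u\ge2\varepsilon(u)+3\}.$$

*Step 1: the process keeps leaving the well.* The function $V$ decreases over most of its range as $\varepsilon$ grows. We compensate for this by making it slightly more convex. Put

$$\Psi:=(V+\lambda)^{1+\gamma},\qquad\gamma:=\varepsilon^{-2}.$$

On $r\le2\varepsilon+3$, the function $\Psi$ is increasing in $r$ and uniformly bounded. Since $\mathcal AV=\lambda$ and $(V+\lambda)^\gamma\ge\lambda^\gamma\ge e^{-2}$,

$$\mathcal A\Psi\ge e^{-2}\lambda+\frac\gamma2\,\Psi\Big(\frac{V'}{V+\lambda}\Big)^2. \tag{9}$$

Lemma B.2(3) and the bound $|\log(V+\lambda)|\le C\varepsilon^2$ give $|\partial_u\Psi|\le C\varepsilon\varepsilon'\Psi$. There are two cases.

- If $V\le\lambda$, then $\Psi\le2\lambda$, so $|\partial_u\Psi|=o(\lambda)$.
- If $V>\lambda$, then Lemma B.2(2) bounds the last term of (9) below by $c\varepsilon^{-4}\Psi$. This exceeds $|\partial_u\Psi|$ because $\varepsilon^5\varepsilon'\to0$.

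By Lemma A.3, $\Psi(R_u,u)$ has drift at least $\lambda/10$ on $[v,\tau_v\wedge\theta_U)$. As $\Psi$ is bounded, optional stopping shows that the integral of $\lambda$ over this interval has finite expectation. Since $I=\infty$, the interval is bounded almost surely. Thus $\tau_v<\infty$ almost surely on $A$.

*Step 2: after leaving, it probably does not end at $a$.* Suppose $\tau:=\tau_v<\infty$, and let $\omega:=\omega_\tau$. Before $\theta_U$, we have $\|DP\|\le1+O(\sigma u^3)$. Since $\varepsilon'\to0$, integration by parts gives

$$\int_\tau^\infty\sigma_u\varepsilon(u)\,du=\sigma_\tau\big(2\varepsilon(\tau)+o(1)\big).$$

So the drift in (3) changes $\langle\omega,Z_u-a\rangle$ by at most $\sigma_\tau(2\varepsilon(\tau)+1)$ on $[\tau,\theta_U)$. This quantity is at least $\sigma_\tau(2\varepsilon(\tau)+3)$ at time $\tau$, and on $A$ it converges to zero. Hence, on $A$,

$$N:=\int_\tau^{\theta_U}\sigma_u\langle\omega,DP\,dW_u\rangle\le-2\sigma_\tau .$$

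But $\mathbb E[N^2\mid\mathcal F_\tau]\le2\sigma_\tau^2$. By Chebyshev's inequality, $\mathbb Q(A\mid\mathcal F_\tau)\le\frac12$ on $\{\tau<\infty\}$.

By Steps 1 and 2, almost surely on $A$, the martingale $\mathbb Q(A\mid\mathcal F_u)$ is at most $\frac12$ at arbitrarily large times. Lévy's law forces $\mathbb Q(A)=0$. ∎

**Proof of Theorem 5.1, item 2.** Take $\varrho:=\sigma_U$, and let $\mathcal D$ be finite and $\varrho$-dense. For $x\in T$, let $a(x)$ be the point of $\mathcal D$ nearest to $P(x)$, with ties broken by a fixed order. For $u\ge U$, define

$$\mathsf e(x,u):=-\varepsilon(u)\,\frac{P(x)-a(x)}{|P(x)-a(x)|}.$$

Set $\mathsf e:=0$ if $u<U$, if $x\notin T$, or if $P(x)=a(x)$.

Let $R_u:=\operatorname{dist}(Z_u,\mathcal D)/\sigma_u$, so that $R_U\le1$. Let $\tau$ be the first time in $[U,\theta_U)$ at which $R_u=2\varepsilon(u)-1$. Since $V$ is increasing,

$$V(R_u,\varepsilon(u))=\min_{a\in\mathcal D}V\big(|Z_u-a|/\sigma_u,\ \varepsilon(u)\big).$$

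By Tanaka's formula, the differential of this finite minimum equals that of its first minimizing term, minus a nonnegative local-time term. For the minimizing point, $\varepsilon+\langle\omega,\mathsf e\rangle=0$ whenever $R_u>0$, and $V'=0$ when $R_u=0$. By Lemmas A.3 and B.2(3), its drift before $\tau\wedge\theta_U$ is

$$\varepsilon'\partial_\varepsilon V+\lambda+o(\lambda)\le2\lambda.$$

Optional stopping and Lemma B.2(1) now give

$$c\,\mathbb Q(\tau<\infty)\le Ce^{-\varepsilon(U)^2/2}+2\int_U^\infty\lambda\,du.$$

Since $I<\infty$, the right side tends to zero as $U\to\infty$. By Lemma A.1, so does $\mathbb Q(\theta_U<\infty)$. Both bounds are uniform in $\mathcal D$.

On $\{\tau=\theta_U=\infty\}$ we have $\operatorname{dist}(Z_u,\mathcal D)\le2\varepsilon(u)\sigma_u\to0$, so $X_\infty\in\mathcal D$. Choose an integer $U$ with $\sigma_U<\sigma_0$ for which this event has probability at least $1-\eta/2$, and apply Lemma A.2 with $\eta/2$. ∎
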